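\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Attracting cycles at every step size and the exact momentum threshold\\ for FISTA in nonconvex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study FISTA for the sum of a convex function and a smooth nonconvex function, and show that no choice of step size makes it convergent in general. We construct one coercive semialgebraic problem in the plane, with an $\ell_1$ penalty, a sign constraint and a single critical point, on which FISTA is attracted to a periodic orbit from an open set of starting points. This happens for every step size in $(0,2/L]$ and every momentum sequence tending to one. For each step size in $(0,1/L]$ we also find the exact momentum threshold for convergence on all semialgebraic problems. In particular, the bound of Wen, Chen and Pong is optimal. Finally, when the convex term is the indicator of a box and the smooth term is $C^4$, we prove that unmodified FISTA with small steps has only critical cluster points. Splitting the variable into positive and negative parts therefore removes the cycles caused by the $\ell_1$ penalty.

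\section{Introduction}

Let $f:\R^m\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $g:\R^m\to\R$ have an $L$-Lipschitz gradient. Fix $\ell\in(0,L]$ such that $g+\frac\ell2\|\cdot\|^2$ is convex; the value $\ell=L$ is always admissible. For the problem
\begin{equation}\label{P}
\inf_{x\in\R^m}F(x),\qquad F=f+g,
\end{equation}
we consider the following algorithm, started at $x_{-1}=x_0\in\R^m$:
\begin{equation}\label{alg}
y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=\prox_{sf}\big(y_n-s\nabla g(y_n)\big),\qquad n\ge0 .
\end{equation}
Here $s>0$, and $(\beta_n)\subset[0,1]$ converges to a limit $\beta$. We write $v_n=x_n-x_{n-1}$, $\partial F=\partial f+\nabla g$ and $\crit F=\{x:0\in\partial F(x)\}$. The indicator function of a set $C$ is $\iota_C$.

FISTA \cite{BT} and its variant with $\beta_n=n/(n+\alpha)$ \cite{CD} both have $\beta=1$. For convex $g$ their iterates converge, by \cite{CD} for the variant with $\alpha>3$ and by \cite{BFN,JR} in the critical case.

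For nonconvex $g$ and $f=0$, L\'aszl\'o \cite{L1} took $\beta_n=\beta n/(n+\alpha)$ and proved convergence under the Kurdyka--{\L}ojasiewicz (KL) property when $s<2(1-\beta)/L$. He pointed out that $\beta=1$ escapes this analysis, and he ended by proposing the study of \eqref{alg} as a way towards FISTA without convexity. Wen, Chen and Pong \cite{WCP} had treated \eqref{alg} for $s=1/L$ and $\sup\beta_n<\sqrt{L/(L+\ell)}$. The related results in \cite{OCBP,BCL,WL,L2,JLL} also keep the momentum away from one, while the methods of \cite{LL,GL,OP} alter the iteration. These works leave open whether \eqref{alg} itself, with $\beta=1$ and a small enough step, finds critical points of a semialgebraic problem.

We show that it does not, and we locate the obstruction.
\begin{itemize}
\item[(1)] For $s\le1/L$, convergence on all semialgebraic problems holds below the value
\begin{equation}\label{bstar}
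\beta^*(s)=\frac{2-sL}{1-sL+\sqrt{1+s\ell(2-sL)}}
\end{equation}
and fails above it (Theorems \ref{th:conv} and \ref{th:sharp}).
\item[(2)] There is a \emph{single} problem, with one critical point, on which FISTA fails for \emph{every} step size in $(0,2/L]$ (Theorem \ref{th:main}). This is our main result.
\item[(3)] If $f$ is the indicator of a box and $g\in C^4$, then for small steps all cluster points are critical, even when $\beta=1$ (Theorem \ref{th:box}). This gives a remedy for $\ell_1$ penalties (Corollary \ref{cor:split}).
\end{itemize}

Cycles of momentum methods were found by Lessard, Recht and Packard \cite{LRP} and studied systematically by Goujaud, Dieuleveut and Taylor \cite{GDT,GTD}. The cycle on roots of unity that we use for (1) follows the idea of \cite{GTD}. In those constructions the objective is fitted to given parameters. This cannot show that a fixed problem resists all small steps, so (2) needs another mechanism.

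The following formal computation, which is not used in the proofs, describes that mechanism. Put $h=\sqrt s$ and $\beta_n\equiv1-\gamma s$, the scaling with which \cite{L1} recovers the equation of Su, Boyd and Cand\`es \cite{S}. Where $F$ is smooth, \eqref{alg} follows, up to $O(h^2)$, the high resolution equation (compare \cite{SDJS})
\[
\ddot x+h\big(\gamma I+\nabla^2F(x)\big)\dot x+\nabla F(x)=0 .
\]
On a closed orbit of the undamped equation, $\oint\ip{\nabla^2F\dot x}{\dot x}\,dt=\oint\|\nabla F\|^2dt\ge0$. Energy gained where the curvature is negative is thus always lost again where it is positive. If $F$ has a kink, part of the positive curvature is a Dirac mass. The algorithm meets this mass in a single step, and the loss is proportional to the distance from the preceding iterate to the kink. An orbit whose period is a whole number of steps can keep this distance small at every passage. Gain and loss are both of order $h$, so decreasing the step does not change the balance. At a constraint, on the other hand, the iterates are stopped, and the loss cannot be avoided.

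Results (1), (2) and (3) are proved in Sections 2, 3 and 4.

\section{The exact range of the inertial parameter}

In this section $0<s\le1/L$. Let
\[
\chi(\beta)=2(1-\beta)-s\big(L(1-\beta)^2+\ell\beta^2\big).
\]
This function is concave, with $\chi(0)>0>\chi(1)$, and its only zero in $(0,1)$ is $\beta^*=\beta^*(s)$. Since $\chi\big(\frac{L}{L+\ell}\big)=\frac{\ell(2-sL)}{L+\ell}>0$, we have
\begin{equation}\label{lower}
\beta^*>L/(L+\ell).
\end{equation}
The sufficiency part is the argument of \cite{WCP}, carried out for a general step size.

\begin{lemma}\label{lem:dec}
If $\beta<\beta^*$, there are $c,\varepsilon>0$ such that, for all large $n$,
\[
F(x_{n+1})+c\|v_{n+1}\|^2+\varepsilon\big(\|v_{n+1}\|^2+\|v_n\|^2\big)\le F(x_n)+c\|v_n\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{alg},
\begin{equation}\label{nu}
\nu_{n+1}:=\tfrac1s(y_n-x_{n+1})-\nabla g(y_n)\in\partial f(x_{n+1}),
\end{equation}
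so $f(x_{n+1})-f(x_n)\le\ip{\nu_{n+1}}{v_{n+1}}$. Expand $g$ at $y_n$, bounding $g(x_{n+1})$ from above with $L$ and $g(x_n)$ from below with $\ell$. This gives
\begin{align*}
F(x_{n+1})-F(x_n)&\le-\tfrac1s\ip{v_{n+1}-\beta_nv_n}{v_{n+1}}+\tfrac L2\|v_{n+1}-\beta_nv_n\|^2+\tfrac\ell2\beta_n^2\|v_n\|^2\\
&\le-A_n\|v_{n+1}\|^2+B_n\|v_n\|^2,
\end{align*}
where $A_n=\frac1s-\frac L2-\frac{\beta_n}2(\frac1s-L)$ and $B_n=\frac{\beta_n}2(\frac1s-L)+\frac{L+\ell}2\beta_n^2$. Their limits satisfy $A-B=\chi(\beta)/(2s)>0$. Choose $c\in(B,A)$.
\end{proof}

\begin{theorem}\label{th:conv}
If $\beta<\beta^*$ and $F$ is semialgebraic, then every bounded sequence generated by \eqref{alg} has finite length and converges to a point of $\crit F$.
\end{theorem}

\begin{proof}
We use \cite[Theorem 2.9]{ABS}, which gives the following. Let $H$ be proper, lower semicontinuous and semialgebraic. Suppose that, for some $a,b>0$,
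\[
H(z_{n+1})+a\|z_{n+1}-z_n\|^2\le H(z_n),\qquad \dist(0,\partial H(z_{n+1}))\le b\|z_{n+1}-z_n\|,
\]
and that $(z_n,H(z_n))\to(\bar z,H(\bar z))$ along a subsequence. Then $(z_n)$ has finite length and converges to $\bar z$, which is critical for $H$.

Take $H(x,y)=F(x)+c\|x-y\|^2$ and $z_n=(x_n,x_{n-1})$. The first condition is Lemma \ref{lem:dec}. The second follows from \eqref{nu} and the Lipschitz continuity of $\nabla g$. For the third, take a convergent subsequence of $(z_n)$, with $x_{n_k}\to\bar x$. Since $(\nu_n)$ is bounded, the inequality $f(x_n)\le f(\bar x)+\ip{\nu_n}{x_n-\bar x}$ and lower semicontinuity give $f(x_{n_k})\to f(\bar x)$. Finally, the critical points of $H$ are the pairs $(x,x)$ with $x\in\crit F$.
\end{proof}

\begin{theorem}\label{th:sharp}
If $\beta>\beta^*$, there are a polyhedral convex function $f$ on $\R^3$ with compact domain, and a piecewise quadratic $g$ admitting the constants $L$ and $\ell$, with the following property. For a nonempty open set of starting points, the sequence generated by \eqref{alg} is eventually periodic and not convergent.
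\end{theorem}

\begin{proof}
\emph{Step 1: a planar cycle.} Identify $\R^2$ with $\mathbb C$. Let $\vartheta=2\pi/K$ with $K$ large, and put
\[
\omega=e^{i\vartheta},\qquad \rho=1-\beta,\qquad b=\rho\,e^{i\beta(1-t/2)\vartheta},
\]
where $t\in(0,1)$ will be chosen independently of $K$. Define
\[
P=\conv\{\omega^k:k\in\mathbb Z\},\qquad Q=bP,\qquad g(y)=\tfrac L2\|y\|^2-\tfrac{L+\ell}2\dist^2(y,Q).
\]
Then $\nabla g=-\ell I+(L+\ell)\Pi_Q$, where $\Pi_Q$ is the projection onto $Q$. As $\Pi_Q$ is monotone and $2\Pi_Q-I$ is nonexpansive, $g$ admits the constants $L$ and $\ell$. It is invariant under multiplication by $\omega$.

The interior of the normal cone of $P$ at a vertex $p$ is $\{w\ne0:|\arg(w/p)|<\vartheta/2\}$, and the same holds for $Q$ if $\rho>0$. Let $Y=1+\beta(1-\bar\omega)=1+i\beta\vartheta+O(\vartheta^2)$. If $\rho>0$, then
\[
(Y-b)/b=\tfrac\beta\rho\big(1+it\vartheta/2\big)+O(\vartheta^2),
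\]
so $\Pi_Q(Y)=b$ for large $K$. If $\rho=0$, this equality is trivial. Consequently
\[
\frac{Y-s\nabla g(Y)-\omega}{\omega}=r+iJ(t)\vartheta+O(\vartheta^2),
\]
where
\[
r=s\big(\ell-(L+\ell)\rho\big),\qquad J(t)=-\rho(1+r)+\tfrac12s(L+\ell)\rho\beta t .
\]
By \eqref{lower}, $r>0$. Moreover $J(0)\le0$ and $J(1)+r/2=-\chi(\beta)/2>0$. Hence we can fix $t\in(0,1)$ with $|J(t)|<r/2$, and then $K$ such that $Y-s\nabla g(Y)-\omega$ is interior to the normal cone of $P$ at $\omega$.

Set $\hat y_0=1$, $\hat y_n=\omega^n+\beta_n(\omega^n-\omega^{n-1})$ for $n\ge1$, and $a_n=\frac1s(\hat y_{n-1}-\omega^n)-\nabla g(\hat y_{n-1})$. The sequence $(a_n)$ is bounded. By symmetry and since $\beta_n\to\beta$, there is $n_0\ge2$ such that
\begin{equation}\label{cone}
\ip{a_n}{\omega^k-\omega^n}<0\qquad\text{whenever } n\ge n_0\text{ and }\omega^k\neq\omega^n .
\end{equation}

\emph{Step 2: reaching the cycle from rest.} Let $c_n=n_0+1-n$ for $1\le n\le n_0$. Define numbers $\zeta_n$ by $\zeta_{-1}=\zeta_0$, $\zeta_{n_0}=0$ and
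\begin{equation}\label{timer}
\zeta_{n-1}-\zeta_n=\beta_{n-1}(\zeta_{n-2}-\zeta_{n-1})+c_n .
\end{equation}
For $n>n_0$ put $\zeta_n=0$ and let \eqref{timer} define $c_n$, which is then nonpositive. Let $\varphi$ be a continuous function on $[0,\zeta_1]$ with slope $c_n-\frac12$ on $[\zeta_{n+1},\zeta_n]$ for $1\le n<n_0$. It is convex, and for $k,n\ge1$ with $\zeta_k\ne\zeta_n$,
\[
\varphi(\zeta_k)-\varphi(\zeta_n)-c_n(\zeta_k-\zeta_n)\ge\tfrac12|\zeta_k-\zeta_n|\ge\tfrac12 .
\]
Choose $R>0$ with $R^2>4s\sup\|a_n\|$, and put
\[
p_n=(\omega^n,R\zeta_n),\qquad \hat\nu_n=(a_n,Rc_n/s),\qquad f_n=R^2\varphi(\zeta_n)/s .
\]
Then, for $k,n\ge1$ with $p_k\ne p_n$,
\begin{equation}\label{strict}
f_k>f_n+\ip{\hat\nu_n}{p_k-p_n}.
\end{equation}
Indeed, if $\zeta_k\neq\zeta_n$ this follows from the choice of $R$. Otherwise $k,n\ge n_0$, and it is \eqref{cone}.

There are finitely many distinct pairs $(p_k,f_k)$, $k\ge1$. Let $f$ be their lower convex envelope, equal to $+\infty$ outside $\conv\{p_k:k\ge1\}$. By \eqref{strict}, $\hat\nu_n$ lies in the interior of $\partial f(p_n)$. Extend $g$ so that it does not depend on the third variable. Comparison with \eqref{nu} shows that $x_0=p_0$ gives $x_n=p_n$ for all $n$. Since $\hat\nu_1$ and $\hat\nu_2$ are interior points, every $x_0$ near $p_0$ also gives $x_1=p_1$ and $x_2=p_2$, and hence the same sequence afterwards.
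\end{proof}

\begin{remark}
We have $\beta^*(1/L)=\sqrt{L/(L+\ell)}$. The function $g$ above is a difference of convex functions with gradients $L\Pi_Q$ and $\ell(I-\Pi_Q)$, so it belongs to the class considered in \cite{WCP}. Their bound is therefore optimal. Also, $\beta^*(s)=1-\frac\ell2s+O(s^2)$. In the scaling $\beta=1-\gamma s$ the transition thus occurs at $\gamma=\ell/2$, although the limit equation does not depend on $\gamma$.
\end{remark}

\section{Attracting cycles for every step size}

The polygon of Theorem \ref{th:sharp} depends on $s$. We now construct an objective that does not. We begin with a scalar function $|\xi|+g_0(\xi)$ and one arch of its undamped motion.

\begin{lemma}\label{lem:arch}
There is an even semialgebraic function $g_0\in C^4(\R)$, with $g_0(0)=0$ and $g_0''$ compactly supported, such that $U(\xi)=\xi+g_0(\xi)$ satisfies $\inf_{\xi\ge0}U'(\xi)>0$ and the following holds. For some $T,V>0$, the equation $\ddot X=-U'(X)$ has a solution $X:[0,T]\to[0,\infty)$ with $X(0)=X(T)=0$ and $\dot X(0)=-\dot X(T)=V$, for which
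\begin{itemize}
\item[(a)] $\int_0^T\ddot X^2\,dt<V$;
\item[(b)] $\int_0^Tg_0''(X)\,dt>0$;
\item[(c)] the transition matrix $M$ of $\ddot\eta+g_0''(X(t))\eta=0$ over $[0,T]$ satisfies $|\tr M|<2$.
\end{itemize}
\end{lemma}

\begin{proof}
We measure time from the top of the arch and prescribe $q(t)=g_0''(X(t))$. Let $\tau=\frac\pi4+\frac9{10}$. First consider $\ddot\eta+q\eta=0$ on $[0,\tau]$ with
\[
q=\mathbf 1_{[0,\pi/4]}-\tfrac34\delta_\tau ,
\]
where the Dirac mass means that $\dot\eta$ jumps by $\frac34\eta(\tau)$ at $\tau$. Let $u$ and $w$ be the solutions equal to $\sqrt2\sin t$ and $\sqrt2\cos t$ on $[0,\frac\pi4]$. They are affine on $[\frac\pi4,\tau]$, and $\dot u\ge1$ throughout. After the jump,
\[
u(\tau)=\tfrac{19}{10},\qquad \dot u(\tau)=\tfrac{97}{40},\qquad w(\tau)=\tfrac1{10},\qquad\dot w(\tau)=-\tfrac{37}{40}.
\]
We have $2\int_0^\tau\dot u^2=\frac\pi2+\frac{14}5<4.4$ and $u(\tau)\dot u(\tau)>4.6$. Since also $\pi>3$,
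\begin{equation}\label{three}
2\int_0^\tau\dot u^2<u(\tau)\dot u(\tau),\qquad\int_0^\tau q>0,\qquad (w\dot u)(\tau)>0>(u\dot w)(\tau).
\end{equation}

Now smooth the jump of $q$ at $\pi/4$. Replace the Dirac mass by a smooth nonpositive bump of integral $-\frac34$, supported just to the left of $\tau$. By the integral form of the equation, as the modified intervals shrink, $u$ and $w$ converge uniformly, and their derivatives converge boundedly and pointwise, at $\tau$ to the values above. We can therefore fix a smooth $q$, equal to $1$ near $0$ and to $0$ near $\tau$, for which $\dot u>0$ and \eqref{three} holds. Rescale $u$ so that $\dot u(\tau)=1$. This preserves \eqref{three}.

Put $X(t)=\int_{|t|}^\tau u$ for $|t|\le\tau$, $T=2\tau$ and $V=u(\tau)$. Define $g_0$ on $[0,X(0)]$ by $g_0(0)=g_0'(0)=0$ and $g_0''(X(t))=q(t)$ for $t\in[0,\tau]$. It is smooth, because $q$ is constant near $0$. Extend $g_0''$ to the right as a smooth nonnegative function with bounded support. Then extend $g_0$ evenly, which preserves smoothness because $g_0$ vanishes near $0$.

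On $[0,\tau]$ the functions $U'(X)$ and $\dot u$ have the same derivative $-qu$, and both equal $1$ at $\tau$. Hence $U'(X)=\dot u=-\ddot X$, and $\inf_{\xi\ge0}U'(\xi)>0$. The first two inequalities in \eqref{three} are (a) and (b). On $[-\tau,\tau]$ the solution $u$ is odd and $w$ is even, so
\[
\tr M=2\,\frac{w\dot u+u\dot w}{w\dot u-u\dot w}(\tau),
\]
and the third inequality gives (c).

Finally, approximate $g_0''$ uniformly by even piecewise polynomial $C^2$ functions supported in a fixed interval, keeping $g_0(0)=g_0'(0)=0$. The solution leaving $0$ with speed $V$ returns transversally at a nearby time, with velocity $-V$ by conservation of energy. All the required strict inequalities persist for a close enough approximation.
\end{proof}

Condition (c) will produce a periodic solution. Condition (a) will place its iterates on the correct sides of the kink, and (b) together with (c) will make it attracting.

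\begin{theorem}\label{th:cycle}
Consider the recursion \eqref{alg} on $\R$ with $f=|\cdot|$ and $g=g_0$. There are $s_0,\gamma_0>0$ such that the following holds for all $s\in(0,s_0]$ and $\beta\in[1-\gamma_0s,1]$, with $N=\lfloor T/\sqrt s\rfloor$.
\begin{itemize}
\item[(i)] The recursion with constant momentum $\beta$ has a solution $(\bar\xi_n)_{n\in\mathbb Z}$ with $\bar\xi_{n+N}=-\bar\xi_n$, with $\bar\xi_n>0$ for $1\le n\le N$, and with $\max_n\bar\xi_n=\max X+O(\sqrt s)$.
\item[(ii)] Let $\beta_n\to\beta$ and $j\in\mathbb Z$. There are $n_0$ and an open neighborhood $W$ of $(\bar\xi_{j+1},\bar\xi_j)$ with the following property. If $n\ge n_0$, $(\xi_{n+1},\xi_n)\in W$, and the later terms follow the recursion with momenta $(\beta_n)$, then $\xi_{n+l}-\bar\xi_{j+l}\to0$ as $l\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
By (a), we can fix $\gamma_0\in(0,\frac17]$ such that
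\begin{equation}\label{gain}
\int_0^T\big(\ddot X^2+\gamma_0\dot X^2\big)\,dt<V .
\end{equation}
Write $h=\sqrt s$ and $\beta=1-\gamma h^2$. All estimates below are uniform in $\gamma\in[0,\gamma_0]$. In the variables $\xi_n$ and $p_n=(\xi_n-\xi_{n-1})/h$, consider the smooth map $S_h(\xi,p)=(\xi^+,p^+)$ given by
\begin{equation}\label{Sh}
y=\xi+h\beta p,\qquad p^+=\beta p-hU'(y),\qquad \xi^+=\xi+hp^+=y-h^2U'(y).
\end{equation}
By the soft thresholding formula, $S_h$ is one step of \eqref{alg} whenever $\xi^+>0$. We first solve a boundary value problem for $S_h$, and then verify this sign condition.

\emph{Step 1: the boundary value problem.} Let $\Psi_t$ be the flow of $\dot\xi=p$, $\dot p=-U'(\xi)$. On bounded sets, $S_h=\Psi_h+O(h^2)$ in the $C^1$ norm. The discrete Gronwall inequality, applied to the maps and to their derivatives, gives $S_h^n=\Psi_{nh}+O(h)$ in $C^1$ for $0\le n\le N$. In particular $S_h^N=\Psi_T+O(h)$ in $C^1$.

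The map $\Psi_T+\mathrm{id}$ vanishes at $(0,V)$. Its derivative there is $M+I$, whose determinant is $2+\tr M>0$. By the contraction principle, for small $h$ there is a point $(\bar\xi_0,\bar p_0)=(0,V)+O(h)$ with
\begin{equation}\label{anti}
S_h^N(\bar\xi_0,\bar p_0)=-(\bar\xi_0,\bar p_0).
\end{equation}
Its iterates under $S_h$ satisfy $(\bar\xi_n,\bar p_n)=(X,\dot X)(nh)+O(h)$ for $0\le n\le N$. Denote the corresponding values of $y$ by $\bar y_n$.

\emph{Step 2: the signs.} Let $E(\xi,p)=U(\xi)+\frac12p^2$. Expanding $U(\xi)$ and $U(\xi^+)$ at $y$, we get
\[
E(\xi^+,p^+)-E(\xi,p)=-h^2\Big(\tfrac12U'(y)^2+\tfrac12U''(y)p^2+\gamma p^2\Big)+O(h^3).
\]
Sum this over the $N$ steps. By \eqref{anti} and the evenness of $g_0$, the left side becomes $-2\bar\xi_0$. On the right we obtain Riemann sums. Since $\ddot X(0)=\ddot X(T)=-1$, integration by parts gives
\[
\int_0^TU''(X)\dot X^2=-\int_0^T\dddot X\,\dot X=\int_0^T\ddot X^2-2V .
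\]
Therefore
\[
\bar\xi_0=-\kappa h+O(h^2),\qquad \kappa=\tfrac12\Big(V-\int_0^T\big(\ddot X^2+\gamma\dot X^2\big)\,dt\Big).
\]
By \eqref{gain}, $\kappa$ is bounded below by a positive constant, and $\kappa<V/2$. Thus, for small $h$,
\[
\bar\xi_N=-\bar\xi_0>0,\qquad \bar\xi_1=(V-\kappa)h+O(h^2)>0 .
\]
Since $U'(\bar y_n)>0$, once $\bar p_n$ is nonpositive it stays negative up to index $N$. So $\bar\xi_1,\dots,\bar\xi_N$ first increase and then decrease, and all of them are positive. These $N$ steps are therefore steps of \eqref{alg}. The recursion \eqref{alg} is odd, so \eqref{anti} extends them to the solution in (i).

\emph{Step 3: attraction.} The Jacobian determinant of \eqref{Sh} is $\beta(1-h^2g_0''(y))$. By (b),
\[
\det DS_h^N(\bar\xi_0,\bar p_0)=1-h\int_0^T\big(\gamma+g_0''(X)\big)\,dt+O(h^2)<1
\]
for small $h$. This determinant tends to $1$, and the trace tends to $\tr M\in(-2,2)$. The two eigenvalues are therefore complex conjugate, of modulus less than $1$.

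All the sign conditions are strict. Hence the map formed by $2N$ steps with constant momentum $\beta$ is smooth near each state of the cycle, and its derivative there has spectral radius less than $1$. In a suitable norm it is a contraction, with some factor $\lambda<1$, on a small ball $W$ around that state. Using the momenta $\beta_n$ instead changes this map, uniformly on $W$, by a quantity that tends to $0$ as $n\to\infty$. From some index on, the perturbed maps thus send $W$ into $W$. The distances $e_l$ to its center after $l$ periods satisfy $e_{l+1}\le\lambda e_l+o(1)$, so $e_l\to0$. The intermediate iterates follow by continuity, which proves (ii).
\end{proof}

FISTA starts from rest and is strongly damped at first, so we must still show that it reaches this cycle. A second variable will hold the first one still until $\beta_n$ is close to its limit.

\begin{theorem}\label{th:main}
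Let $f=\|\cdot\|_1+\iota_{\R\times[0,\infty)}$ on $\R^2$. There are a semialgebraic function $g\in C^4(\R^2)$, whose gradient has a finite least Lipschitz constant $L$, and constants $c,\gamma_0>0$ with the following properties.
\begin{itemize}
\item[(i)] $F(0)=0$, $F(x)\ge c\|x\|$ for all $x$, and $\dist(0,\partial F(x))\ge c$ for all $x\ne0$.
\item[(ii)] Let $s\in(0,2/L]$, and let $(\beta_n)\subset[0,1]$ converge to some $\beta\in[1-\gamma_0s,1]$. Then, for a nonempty open set of starting points, the sequence generated by \eqref{alg} approaches a periodic orbit that does not contain the origin, and
\[
\liminf_{n\to\infty}\dist(0,\partial F(x_n))\ge c,\qquad\limsup_{n\to\infty}F(x_n)\ge c .
\]
In particular the sequence is bounded, does not converge, and has no critical cluster point.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the objective.} Let $\bar X=\max X$ and $I=(\bar X/2,2\bar X)$. Take $s_0$ and $\gamma_0\le\frac17$ from Theorem \ref{th:cycle}. Decrease $s_0$ so that $s_0\le1$, $s_0\sup|g_0''|\le1$, and $\max_n\bar\xi_n\in I$ for all $s\le s_0$.

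Choose piecewise polynomial $C^4$ functions $k$ and $\psi$ as follows. The function $k$ has compact support and equals $-U$ on $I$. The function $\psi$ is nondecreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and is steep enough that $\sup|\psi''|\sup|k|\ge2/s_0$. For $x=(\xi,\zeta)$ define
\[
g(\xi,\zeta)=g_0(\xi)+\psi(\zeta)k(\xi)+A\zeta,\qquad A=\sup|\psi'|\,\sup|k| .
\]
The Hessian of $g$ is bounded, and $L\ge\sup|\partial_\zeta^2g|\ge2/s_0$. So every $s\le2/L$ satisfies $s\le s_0$.

We have $\partial_\zeta g\ge0$ and $F(\xi,0)=U(|\xi|)$, so $F(\xi,\zeta)\ge U(|\xi|)+\zeta$ on the domain of $F$. At a point with $\zeta>0$, every subgradient has second component at least $1$. At $(\xi,0)$ with $\xi\ne0$, its first component has modulus $U'(|\xi|)$. This proves (i) for a small $c$, which we take with $c\le U(\bar X/2)$.

\emph{Step 2: the state to be reached.} Fix $s$ and $(\beta_n)$. Let $j\in\{1,\dots,N\}$ maximize $\bar\xi_j$. Since $\bar\xi_N=O(\sqrt s)$, we may assume that $s_0$ was small enough for $j<N$. Then $\bar v_j:=\bar\xi_j-\bar\xi_{j-1}\ge0$, and
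\[
0\ge\bar\xi_{j+1}-\bar\xi_j=\beta\bar v_j-sU'(\bar\xi_j+\beta\bar v_j)\ge-sU'(\bar\xi_j),
\]
because $s\sup|U''|\le1$. Hence there is $\theta\in[0,1]$ with
\begin{equation}\label{theta}
\bar\xi_{j+1}=\bar\xi_j-s\big(1-\psi(\theta)\big)U'(\bar\xi_j).
\end{equation}

\emph{Step 3: the starting point.} Define $d_0=0$ and $d_{l+1}=\beta_ld_l+s(A+1)$. Since $1-\beta\le\gamma_0s$, we have $\liminf d_l\ge1/\gamma_0\ge7$ and $\beta\ge\frac67$. Let $n_0$ and $W$ be as in Theorem \ref{th:cycle}(ii). Fix $n\ge n_0$ with $\beta_nd_n>3$ and $\beta_{n+1}>\frac12$. We start at
\[
\xi_0=\bar\xi_j,\qquad\zeta_0=\theta+\beta_nd_n+\sum_{l=1}^nd_l .
\]
Write $x_l=(\xi_l,\zeta_l)$, and let $\hat\zeta_l$ be the second component of $y_l$.

On $I\times[1,\infty)$ we have $\nabla g=(-1,A)$. By induction, for $l\le n$,
\[
\xi_l=\bar\xi_j,\qquad \zeta_l=\zeta_0-\sum_{i=1}^ld_i .
\]
Indeed, for $l<n$ these formulas give $\hat\zeta_l\ge\zeta_l-d_{l+1}\ge\theta+\beta_nd_n>3$. So $y_l\in I\times[1,\infty)$ and the constraint is inactive at the next step.

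At index $n$ we have $y_n=(\bar\xi_j,\theta)$. Then \eqref{theta} gives $\xi_{n+1}=\bar\xi_{j+1}$, and $\partial_\zeta g\ge0$ gives $\zeta_{n+1}\le\theta\le1$. As $\zeta_n>3$, we get $\hat\zeta_{n+1}<1-2\beta_{n+1}$. Thus
\begin{equation}\label{open}
(\xi_{n+1},\xi_n)\in W,\qquad\hat\zeta_{n+1}<0 .
\end{equation}
The iterates depend continuously on $x_0$, so \eqref{open} holds on an open set of starting points.

If $\hat\zeta_l\le0$, then $\zeta_{l+1}=0$ and $\hat\zeta_{l+1}\le0$. Moreover $\psi(\hat\zeta_l)=0$, so the first component performs a step of the scalar recursion. Hence \eqref{open} and Theorem \ref{th:cycle}(ii) give $x_{n+l}-(\bar\xi_{j+l},0)\to0$. No $\bar\xi_l$ is zero, and $\bar\xi_j>\bar X/2$. Together with (i), this proves (ii).
\end{proof}

\begin{remark}
By (i), the objective has no saddle points, its minimum is sharp, and its KL exponent is $0$. So none of these properties rescues FISTA. The cycle passes within $O(\sqrt s)$ of the minimizer, but its amplitude does not shrink as $s\to0$.

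Conditions (a)--(c) are open in the $C^2$ norm on a bounded interval. Theorem \ref{th:cycle} therefore also holds for an even polynomial close to $g_0$ there. Attracting cycles at all small steps thus occur even when the smooth term is analytic.
\end{remark}

\section{The generated sequences under box constraints}

By a box we mean a product $C=I_1\times\dots\times I_m$ of nonempty closed intervals, bounded or not. We show that its indicator does not produce the behavior of Section 3.

\begin{theorem}\label{th:box}
Let $f=\iota_C$ for a box $C$, let $g\in C^4(\R^m)$ have an $L$-Lipschitz gradient, and let $R>0$. There is $s_0=s_0(g,C,R)>0$ with the following property. Let $s\in(0,s_0]$, let $(\beta_n)\subset[0,1]$ be any convergent sequence, and suppose that the sequence generated by \eqref{alg} satisfies $\limsup\|x_n\|\le R$. Then
\[
\sum_{n\ge1}\dist^2(0,\partial F(x_n))<\infty,\qquad\sum_{n\ge1}\|x_n-x_{n-1}\|^4<\infty .
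\]
The cluster points of $(x_n)$ form a connected subset of $\crit F$. If the critical points of $F$ are isolated, then $(x_n)$ converges.
\end{theorem}

For compact $C$ the bound on $\|x_n\|$ is automatic, so one $s_0$ serves all starting points.

\begin{proof}
Let $\eta=10^{-3}$ and $s\le1/L$. If $\beta\le1-\eta$, then $\beta<\beta^*(s)$ for small $s$. Lemma \ref{lem:dec} gives $\sum\|v_n\|^2<\infty$, and both series converge by \eqref{nu}. So assume $\beta>1-\eta$. After discarding finitely many indices, we have $\|x_n\|\le R+1$ and $\varepsilon_n:=1-\beta_{n-1}\le\eta$. With $\nu_n$ from \eqref{nu}, put
\[
a_n=v_n-v_{n-1},\quad g_n=\nabla g(x_n),\quad d_n=g_n-g_{n-1},\quad H_n=\nabla^2g(x_n),\quad G_n=g_n+\nu_n\in\partial F(x_n).
\]
Also let $b_n=x_n-y_{n-1}=a_n+\varepsilon_nv_{n-1}$. Superscripts denote coordinates. Since $C$ is a box, $\nu_n^iv_n^i\ge0$ for every $i$. By \eqref{nu},
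\begin{equation}\label{en}
sG_n=-a_n+e_n,\qquad\|e_n\|\le sL\|a_n\|+2\varepsilon_n\|v_{n-1}\| .
\end{equation}

Sums over $n$ run from a fixed large index to an arbitrary index $n_1$. The symbol $O(1)$ denotes a quantity bounded independently of $n_1$, which may depend on $s$. The letter $K$ denotes constants depending only on $g$, $C$ and $R$. All summands are bounded, so a fixed shift of the index changes a sum by $O(1)$. Set
\[
\mathcal A=\sum_n\|a_n\|^2,\qquad\mathcal V=\sum_n\varepsilon_n\|v_{n-1}\|^2,\qquad\mathcal E=\sum_n\|e_n\|^2,\qquad\mathcal S=\sum_{n,i}|d_n^i|\,|a_n^i| .
\]
By \eqref{en},
\begin{equation}\label{E}
\mathcal E\le2s^2L^2\mathcal A+8\eta\mathcal V .
\end{equation}

\emph{Step 1: an interpolation inequality.} The derivative of $v\mapsto\|v\|^2v$ has norm $3\|v\|^2$. Summation by parts therefore gives
\[
\sum_n\|v_n\|^4=\sum_n\ip{\|v_n\|^2v_n}{x_n-x_{n-1}}\le O(1)+\tfrac32(R+1)\sum_n\big(\|v_n\|^2+\|v_{n-1}\|^2\big)\|a_n\| .
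\]
By Young's inequality we obtain the Landau type estimate
\begin{equation}\label{landau}
\sum_n\|v_n\|^4\le K\mathcal A+O(1).
\end{equation}

\emph{Step 2: the energy balance.} Take the inner product of $b_n=-s\nabla g(y_{n-1})-s\nu_n$ with $2v_n$. Use
\[
2\ip{a_n}{v_n}=\|v_n\|^2-\|v_{n-1}\|^2+\|a_n\|^2,\qquad 2\ip{v_{n-1}}{v_n}\ge\|v_{n-1}\|^2-\|a_n\|^2 .
\]
Summing, and inserting the telescoping sum of $g(x_n)-g(x_{n-1})$, we get
\begin{equation}\label{bal}
(1-\eta)\mathcal A+\mathcal V+2s\sum_n\ip{\nu_n}{v_n}\le O(1)+2s\sum_n\rho_n,
\end{equation}
where $\rho_n=g(x_n)-g(x_{n-1})-\ip{\nabla g(y_{n-1})}{v_n}$. The corrected trapezoidal rule, which is exact for cubics, and Taylor's formula at $x_n$ give
\begin{align*}
g(x_n)-g(x_{n-1})&\le\tfrac12\ip{g_n+g_{n-1}}{v_n}-\tfrac1{12}\ip{(H_n-H_{n-1})v_n}{v_n}+K\|v_n\|^4,\\
-\ip{\nabla g(y_{n-1})}{v_n}&\le-\ip{g_n}{v_n}+\ip{H_nv_n}{b_n}+K\|b_n\|^2 .
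\end{align*}
By summation by parts,
\begin{align*}
-\sum_n\ip{d_n}{v_n}&=\sum_n\ip{g_{n-1}}{a_n}+O(1),\\
-\sum_n\ip{(H_n-H_{n-1})v_n}{v_n}&=\sum_n\ip{H_{n-1}(2v_n-a_n)}{a_n}+O(1).
\end{align*}
Both $H_nv_n$ and $H_{n-1}v_n$ differ from $d_n$ by at most $K\|v_n\|^2$. Also $\varepsilon_n|\ip{d_n}{v_{n-1}}|\le K(\varepsilon_n\|v_{n-1}\|^2+\|a_n\|^2)$. With \eqref{landau}, it follows that
\begin{equation}\label{rho}
\sum_n\rho_n\le\tfrac12\sum_n\ip{g_{n-1}}{a_n}+2\mathcal S+K(\mathcal A+\mathcal V)+O(1).
\end{equation}

We estimate the first two terms on the right coordinate by coordinate. Coordinates for which $I_i$ is a point contribute nothing. Let $\delta>0$ be smaller than the lengths of the other intervals, and let $k=900$. Call $n$ \emph{slow} if $\sum_{|l-n|\le k+2}\|v_l\|<\delta$. In the window $|l-n|\le k+2$ of a slow index, each coordinate meets at most one endpoint of its interval. By \eqref{landau}, at most $K\mathcal A+O(1)$ indices are not slow. Since $g_n$, $d_n$ and $a_n$ are bounded by $K$, these indices contribute at most $K\mathcal A+O(1)$ to each of the two terms.

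\emph{Step 3: the sum $\mathcal S$.} This step is a discrete form of Glaeser's inequality \cite{Gl}. Let $n$ be slow and $a_n^i\ne0$. By symmetry, assume that the upper endpoint of $I_i$ is not met in the window. Then $\nu_l^i\le0$, and so $g_l^i\ge G_l^i$, throughout the window. Since $a_n^i\neq0$, the point $x_j^i$ is interior to $I_i$ for some $j\in\{n-2,n-1,n\}$. For this $j$ we have $g_j^i=G_j^i$.

Let $\Gamma_n=\sum_{|l-n|\le k+2}\|d_{l+1}-d_l\|$. Then $|g_{j\pm k}^i-g_j^i\mp kd_n^i|\le k\Gamma_n$. Choose the sign for which $\pm d_n^i=-|d_n^i|$. This yields
\[
|d_n^i|\le\tfrac1k\big(|G_j^i|+|G_{j+k}^i|+|G_{j-k}^i|\big)+\Gamma_n .
\]
We have $\|d_{l+1}-d_l\|\le K(\|a_{l+1}\|+\|v_l\|^2+\|v_{l+1}\|^2)$, so $\sum_n\Gamma_n^2\le K\mathcal A+O(1)$. The three possible values of $j$ give nine shifts of $G$. For each of them use $s|G_l^i||a_n^i|\le|a_l^i|^2+|e_l^i|^2+\frac12|a_n^i|^2$. We obtain
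\begin{equation}\label{Ssum}
s\mathcal S\le\tfrac9{2k}(3\mathcal A+2\mathcal E)+Ks\mathcal A+O(1).
\end{equation}

\emph{Step 4: the sum of $\ip{g_{n-1}}{a_n}$.} Fix $i$ and omit the superscript. Let $n$ be slow. If $x_n$ is interior to $I_i$, then $g_n=G_n$, and \eqref{en} gives
\[
sg_{n-1}a_n=-a_n^2+e_na_n-sd_na_n\le|e_na_n|+s|d_na_n| .
\]
Suppose next that $x_n$ is an endpoint. Then either $x_{n-1}$ is interior, so that $\nu_{n-1}=0$, or $x_{n-1}=x_n$, so that $a_n=-v_{n-1}$. In both cases $-\nu_{n-1}a_n=\nu_{n-1}v_{n-1}$, and therefore
\[
sg_{n-1}a_n=-a_{n-1}a_n+e_{n-1}a_n+s\nu_{n-1}v_{n-1}.
\]

Let $B$ be the set of slow $n$ for which $x_n$ is an endpoint and $a_n\ne0$. It contains no three consecutive integers, because three consecutive iterates at the same endpoint have zero second difference. A maximal run $\{n,n+1\}$ in $B$ contributes
\[
|a_{n-1}a_n|+|a_na_{n+1}|\le2^{-1/2}\big(a_{n-1}^2+a_n^2+a_{n+1}^2\big),
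\]
and a run $\{n\}$ contributes at most $\frac12(a_{n-1}^2+a_n^2)$. Different runs involve disjoint sets of indices. Summing over $n$ and $i$, and using $|ea|\le\frac1{40}a^2+10e^2$, we get
\begin{equation}\label{work}
s\sum_n\ip{g_{n-1}}{a_n}\le\Big(\tfrac1{\sqrt2}+\tfrac1{40}\Big)\mathcal A+20\mathcal E+s\sum_n\ip{\nu_n}{v_n}+s\mathcal S+Ks\mathcal A+O(1).
\end{equation}

\emph{Step 5: conclusion.} Insert \eqref{rho}, \eqref{work} and \eqref{Ssum} into \eqref{bal}. The nonnegative sum of the terms $\ip{\nu_n}{v_n}$ is absorbed on the left. The total coefficient of $s\mathcal S$ is $5$, and $5\cdot\frac9{2k}=\frac1{40}$. Hence
\[
(1-\eta)\mathcal A+\mathcal V\le\Big(\tfrac1{\sqrt2}+\tfrac1{10}\Big)\mathcal A+21\mathcal E+Ks(\mathcal A+\mathcal V)+O(1).
\]
By \eqref{E}, this implies $(0.19-Ks)(\mathcal A+\mathcal V)\le O(1)$. For $s\le0.1/K$, the sums $\mathcal A$ and $\mathcal V$ are thus bounded independently of $n_1$. The two series in the statement converge by \eqref{en}, \eqref{E} and \eqref{landau}.

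In both cases $v_n\to0$ and $\dist(0,\partial F(x_n))\to0$. A bounded sequence with vanishing steps has a connected set of cluster points. These points are critical because the graph of $\partial F$ is closed. If the critical points are isolated, this set is a single point.
\end{proof}

An $\ell_1$ penalty can be turned into sign constraints by the classical splitting $x=u-w$, used for example in \cite{FNW}.

\begin{corollary}\label{cor:split}
Let $F=\lambda\|\cdot\|_1+\iota_C+g$, where $\lambda>0$, $C$ is a box containing $0$, and $g$ is as in Theorem \ref{th:box}. Apply \eqref{alg} to the minimization of
\[
\tilde g(u,w)=g(u-w)+\lambda\sum_i(u^i+w^i)\quad\text{over}\quad (C\cap\R_+^m)\times\big((-C)\cap\R_+^m\big).
\]
For every $R>0$ there is $s_0>0$ such that, if $s\le s_0$ and $\limsup\|(u_n,w_n)\|\le R$, then all cluster points of $u_n-w_n$ belong to $\crit F$. If the critical points of $F$ are isolated, then $u_n-w_n$ converges.
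\end{corollary}

\begin{proof}
Let $(u,w)$ be critical for the split problem, and put $x=u-w$. If $u^i>0$, then $\partial_ig(x)\le-\lambda$. If $w^i>0$, then $\partial_ig(x)\ge\lambda$. Hence $u^iw^i=0$, so $u$ and $w$ are the positive and negative parts of $x$. The optimality conditions in $u^i$ and $w^i$ then give $0\in\partial F(x)$ coordinatewise. Thus $(u,w)\mapsto u-w$ maps the critical set of the split problem continuously and injectively into $\crit F$. Now apply Theorem \ref{th:box}.
\end{proof}

\section{Conclusions}

For the composite scheme proposed in \cite{L1}, the exclusion of $\beta=1$ is necessary. FISTA can miss the only critical point of a coercive semialgebraic function at every step size in $(0,2/L]$, and on that one problem convergence from all starting points already requires $1-\beta$ to be at least of order $s$. Over all semialgebraic problems the dividing value is $\beta^*(s)$. The failure at small steps is caused by kinks that the iterates cross. It disappears when an $\ell_1$ penalty is rewritten with sign constraints, without restart, line search or any cap on the momentum.

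We have not decided the boundary case $\beta=\beta^*(s)$, nor the threshold for $s>1/L$. Theorem \ref{th:box} gives convergence of the whole sequence only for isolated critical points, and its proof uses the product structure of the box. Whether it extends to all polyhedra remains open.

\end{document}
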